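# ContraBAR without the Action GRU: Action-Free Prediction Recovers the Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

ContraBAR learns a history representation for meta reinforcement learning (meta RL) by contrastive predictive coding (CPC). Its guarantees need a critic that sees future actions. Yet its authors removed the component that supplies them, and action-free CPC is known to be insufficient for control in general. We ask what action-free CPC learns in meta RL. For finite MDPs with common support, we prove that every recurrent minimizer encodes the entire belief as soon as *one* task has action-free predictions that no other task has. The task family may be a continuum, and the predicted quantity may be a single bit. For finitely many tasks, the conclusion survives training error, uniformly over priors and time, exactly when all tasks have distinct predictions. This stability extends to smooth task families. Its cost does not grow with the horizon, but can be exponential in the number of tasks.

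## 1 Introduction

A meta RL agent acts in an unknown task drawn from a known prior. The posterior over tasks, or *belief*, summarizes everything it needs in order to act Bayes-optimally. Choshen and Tamar (2023) proposed ContraBAR, which learns a summary of the history with CPC (van den Oord et al., 2018). A recurrent encoder compresses the history, and a critic uses the result to pick a future observation out of a list. They showed that the summary is an information state when the critic predicts one step ahead and is told the action.

In their architecture, future actions reach the critic through an action GRU. They report that this component opens a shortcut, and that omitting it worked well in their environments (their Section 4.5 and Appendix D). Their theorems do not explain this. A critic that does not see actions predicts only an average over them, whereas control depends on the differences between them. Indeed, Rakelly et al. (2021) proved that such objectives can be insufficient even in fully observed MDPs. What, then, does ContraBAR learn without its action GRU?

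Our first contribution is a proof that it learns the whole belief, under a condition on a single task. For example, take a Bernoulli bandit with any prior whose support is a box inside the open unit cube. A recurrent memory that always predicts the reward of a uniformly random, unnamed arm must hold the joint posterior of all the arms.

Our second contribution is a bound on the belief error in terms of the excess InfoNCE loss. Its constants do not depend on the prior, the length of the history, the policy that produced the history, or the number of negatives. For finite task families we characterize when such a bound exists.

Our third contribution is a lower bound. With $n$ tasks, an encoder can have action-free excess loss $e^{-\Omega(n)}$ at all times and still force linear regret over $\Omega(n)$ steps. Variants of the example show that recurrence, a fixed task and common support are each needed.

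## 2 Background and Problem Formulation

### 2.1 Meta RL

The sets of states $\mathcal S$, actions $\mathcal A$ and rewards are finite, with $|r|\le R_{\max}$. A *transition* is a tuple $e=(s,a,r,s')$. We identify a task with its kernel $\theta(e)=P(r,s'\mid s,a)$. The task is drawn once from a prior $\rho$ on a compact set $\Theta$ of kernels, and trajectories start at a fixed state $s_0$.

**Assumption 2.1.** All tasks in $\Theta$ are positive on the same set $E$ of transitions and zero elsewhere. The directed multigraph $(\mathcal S,E)$ is strongly connected.

We assume this throughout. Strong connectivity holds on the reachable states when a trajectory consists of repeated episodes.

For a path $w$ of consecutive transitions, let $s_w$ be its last state and $\theta(w)$ the product of its transition probabilities. A probability measure $\nu$ on $\Theta$ is updated to $\nu^w(d\theta)\propto\theta(w)\nu(d\theta)$. A history $h$ is a path from $s_0$, and its belief is $b_h=\rho^h$. We write $h_t$ and $b_t$ for the history and belief at time $t$.

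### 2.2 Information States and Recurrent Encoders

An encoder is *recurrent* if $c_0$ is fixed and $c_{t+1}=g_t(c_t,e_t)$ for some deterministic maps $g_t$. As in ContraBAR, it reads past actions. We append $t$ and $s_t$ to $c_t$, since the agent has them anyway.

The representation is an *information state* if $(c_t,a_t)$ predicts the expected reward and the law of $c_{t+1}$ as well as $(h_t,a_t)$ does (Subramanian et al., 2022). A recurrent $c_t$ that determines $b_t$ has this property, because $(s_t,b_t,a_t)$ determines the law of $e_t$.

## 3 Related Work

Subramanian et al. (2022), Choshen and Tamar (2023) and Ni et al. (2024) obtain information states from recurrence together with *action-conditioned* prediction. Yamin et al. (2026) decode local dynamics from a memory that predicts action values for a family of probe goals. In each case, the effect of every action is part of the prediction target. For action-free targets, the closest result is the counterexample of Rakelly et al. (2021). Guo et al. (2018) showed empirically that CPC representations carry beliefs.

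Observability conditions for POMDPs recover the belief by requiring the observation laws of the hidden states to be linearly independent (Liu et al., 2022; Golowich et al., 2023). For a binary target in a bandit, linear independence allows at most two tasks. Our conditions allow a continuum.

Distinguishing histories by their continuations goes back to Nerode (1958). Li et al. (2026) use this principle to characterize the memory needed for imitation. Jenkinson Alvarez (2026) uses it to show that regression and attention learners must store more than their current predictions. It is also our first step, and our work lies in showing that the resulting equivalence is equality of beliefs, and that this is stable. In statistics, posterior means are known to identify the prior in power-series mixtures (Sapatinas, 1995). Here the quantity whose posterior mean is known need not even identify the parameter.

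We use the dependence of Markov likelihoods on transition counts, as in Diaconis and Freedman (1980). Lemma A.4 combines the exchange property of valuated matroids (Dress and Wenzel, 1992) with isolation by random weights (Mulmuley et al., 1987). The lower bound uses the standard device of moment matching.

## 4 Method

### 4.1 Action-Free CPC

Fix an offset $k\ge1$. The *standard target* is $y_t=(s_{t+k},r_{t+k-1})$. Theorems 4.2 and 4.5 allow $y_t$ to be any fixed function of the next $k$ transitions. This includes the reward alone, and the variant in Choshen and Tamar's Appendix D that attaches the last action.

Let $y^0=y_t$. Draw $K\ge1$ negatives $y^1,\dots,y^K$ independently from a law $q_t$ that is positive on all targets possible at time $t$. In-batch negatives are an example. A critic $F$, with scores in $[-\infty,\infty)$, has loss
$$\mathcal L_t=-\mathbb E\log\frac{e^{F(c_t,y^0)}}{\sum_{i=0}^K e^{F(c_t,y^i)}}.$$
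The *excess loss* $\Delta_t$ is $\mathcal L_t$ minus the least loss of a critic that sees $h_t$. Storing the history is a recurrent encoder, so the joint minimizers are the encoder–critic pairs with $\Delta_t=0$ for all $t$.

Data are collected by a policy $\mu(a\mid s,b)>0$ that is weakly continuous in the belief $b$. We call $\mu$ *Markov* if it ignores $b$. The law of $y_t$ given $h_t$ is then a function $\Phi(s_t,b_t)$, continuous in the belief, which we call the *forecast*.

**Definition 4.1 (Signature).** The signature of a task $\theta$ is $f_\theta=(f_\theta(s))_{s\in\mathcal S}$, where $f_\theta(s)=\Phi(s,\delta_\theta)$.

For Markov $\mu$ we have $\Phi(s,b)=\int f_\theta(s)\,b(d\theta)$. In a Bernoulli bandit with the standard target, a signature amounts to one number, the $\mu$-average of the arm means.

### 4.2 Learning Information States without Actions

**Theorem 4.2.** Let $\rho$ have support $\Theta$, and suppose that either

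- **(a)** $\mu$ is Markov and some task has a signature that no other task has, or
- **(b)** all signatures are distinct.

Then for every recurrent minimizer, $c_t$ determines $b_t$ at all times. In particular, $c_t$ is an information state.

The special task in (a) may have prior probability zero. Part (b) covers data collected by a belief-based agent. For $n$ tasks and Markov $\mu$, the conclusion at time $t$ needs only $\Delta_{t+j}=0$ for $0\le j<|\mathcal S|\binom n2$.

All proofs are in Appendix A; here is the idea for (a). Suppose the encoder merges two histories whose transition counts differ by $u$. They stay merged under every continuation, so the forecast is a periodic function of the counts, with period $u$. A moment argument extends this periodicity to real and negative counts. After a long typical trajectory of the special task, the forecast identifies that task. By periodicity it still does so after any multiple of $u$ is added. This is possible only if $u$ carries no evidence about the task.

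**Corollary 4.3.** Let $\mu$ be Markov and use the standard target with $k=1$. If the support of the prior is a product $\prod_{s,a}\Theta_{s,a}$ over state–action pairs, then every recurrent minimizer determines the belief.

The prior itself may have arbitrary correlations.

### 4.3 Learning Approximate Information States without Actions

Now let $\mu$ be Markov, and fix $t$. The first $t$ actions may come from *any* policy, and later actions come from $\mu$. Excess losses refer to these data. Assume that each negative law gives mass at least $q_*>0$ to every point of its support.

Let $\hat b_t=\mathbb E[b_t\mid c_t]$. This is the law of the task given $c_t$, which a glass-box probe tries to estimate. Let $W$ be the 1-Wasserstein distance for the metric $\max_{s,a}\|\theta(\cdot\mid s,a)-\theta'(\cdot\mid s,a)\|_1$. Note that $W(b,b')\le\|b-b'\|_1\le2$.

**Definition 4.4 (Regular family).** $\Theta$ is regular if there is a $C^2$ map $\psi$ between Euclidean spaces with $\theta=\psi(f_\theta)$ for all $\theta\in\Theta$.

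This holds for every compact subset of a smooth manifold of kernels on which $\theta\mapsto f_\theta$ is an embedding. Since $\psi$ is nonlinear, it does not recover a belief from a forecast.

**Theorem 4.5.**

**(a)** If $\Theta$ is finite and its signatures are distinct, there are $L$ and $C$ such that
$$\mathbb E\|b_t-\hat b_t\|_1^2\le C\max_{0\le j\le L}\Delta_{t+j}.$$

**(b)** If $\Theta$ is regular, then for every $\delta>0$ there are $L$ and $C$ such that
$$\mathbb E\,W(b_t,\hat b_t)^2\le\delta+C\max_{0\le j\le L}\Delta_{t+j}.$$

The constants depend only on $\Theta$, $\mu$, the target, $q_*$ and, in (b), $\delta$. The bounds hold for all priors on $\Theta$, all $t$ and $K$, all policies for the first $t$ steps, and all recurrent encoders and critics.

**(c)** If two tasks share a signature, neither conclusion holds.

The constants in (a) are explicit. For a bandit with the standard target and $n$ signatures that are $\gamma$-separated in $\ell_1$,
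$$L=O\big(|E|\,n^3\gamma^{-1}\log(12n/\gamma)\big),\qquad \log C=O\big(L\log(1/p)+\log(1/q_*)\big),$$
where $p=\min_{\theta\in\Theta,\,e\in E}\mu(a\mid s)\theta(e)$.

For (a), the difference of two forecasts is a sum over pairs of tasks, and we find a short continuation after which one pair dominates. For (b), we consider the density relating two beliefs with identical forecasts. We show that its value at the true task must be learned exponentially fast. This makes the density locally constant, and a support argument then makes it constant.

A standard simulation argument carries these bounds to the policy improvement scheme of Choshen and Tamar. Let $\pi_{\rm old}(a\mid c)>0$, and let $\Pi_\beta$ be the set of policies with $\pi(a\mid h_t)\le\beta\pi_{\rm old}(a\mid c_t)$, where $\beta\ge1$. Obtain $\hat\pi$ by dynamic programming under this constraint, in the model $P(r_t,c_{t+1}\mid c_t,a_t)$ induced by $\pi_{\rm old}$. Let $J$ denote the expected $T$-step return.

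**Corollary 4.6.** If $\mathbb E\,W(b_t,\hat b_t)^2\le\zeta$ under $\pi_{\rm old}$ for all $t<T$, then
$$\max_{\pi\in\Pi_\beta}J(\pi)-J(\hat\pi)\le R_{\max}T(T+1)\beta^{T/2}\sqrt\zeta .$$

In the setting of Theorem 4.5(a), action-free excess loss at most $\epsilon$ gives $\zeta=C\epsilon$.

## 5 Examples

### 5.1 The Price of Omitting Actions

Let $n\ge5$, $N=n-1$ and $T=\lfloor N/2\rfloor$. The *parity bandit* has Bernoulli arms $0,1,2$ and task $i\sim\mathrm{Binomial}(N,1/2)$. With $z=i\bmod2$, the arm means are:

| Arm | $z$ | $1-z$ | $2$ |
|---|---|---|---|
| Mean | $3/4$ | $1/4$ | $\alpha_i=1/4+i/(4N)$ |

Take $\mu$ uniform and the standard target. The predicted reward in task $i$ is $(1+\alpha_i)/3$, so the signatures are $1/(6N)$-separated. The *erasing encoder* stores the whole history, except for the rewards of arms 0 and 1 during the first $T$ steps.

**Theorem 5.1.** For all $k$ and $K$, the erasing encoder has a critic with $\Delta_t=0$ for $t\le n-3$ and $\Delta_t\le0.92^{(n-3)/2}$ for all $t$. However, $\mathbb E\|b_1-\hat b_1\|_1^2\ge1/6$, and every policy based on $c_t$ falls at least $T/4-2$ short of the Bayes-optimal $T$-step return.

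Hence Theorem 4.5(a) requires $L\ge n-3$ and $C\ge e^{\Omega(n)}$ on this family. The action-conditioned loss detects the erasure at once. At $t=1$, the encoder merges histories after which arm 0 pays with probabilities $5/8$ and $3/8$.

### 5.2 Recurrence, a Fixed Task and Common Support

In each variant below, $k=1$ and the signatures remain distinct. Yet an *exact* minimizer loses at least $T/4-2$ over the first $T$ steps.

**Without recurrence.** Take $c_t=(t,\Phi(s_t,b_t))$. For $t<T$, this is a function of the erasing encoder's state.

**Without a fixed task.** Redraw the task every $T$ steps, and let the state be a clock modulo $T$. The encoder that erases all rewards of arms 0 and 1 is exact at all times. So Theorem 4.2 does not extend to general POMDPs.

**Without common support.** Keep the task fixed, and use a clock modulo $T+1$. At clock value $T$, let arm 0 pay $z$, let the other arms pay $1-z$, and let $\mu$ choose arm 0 with probability $1/2$. This step has an uninformative forecast but reveals $z$. The erased rewards are irrelevant afterwards, so the erasing encoder is exact.

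## 6 Conclusions

When the task is fixed and the encoder is recurrent, weak action-free predictions force the whole belief into memory. Omitting the action GRU is therefore sound under the conditions above, although it can demand exponentially smaller training error.

Our results concern population losses and finite state spaces. They do not cover noiseless sparse rewards or arbitrary replay-buffer mixtures, both of which occur in ContraBAR's experiments. The constants in Theorem 4.5(b) are not explicit, and we do not know whether regularity can be weakened to distinctness there. On the parity bandit, we locate $\log C$ only between $\Omega(n)$ and a polynomial in $n$.

## A Theorem proofs

### A.1 Preliminaries

A critic defines an estimated forecast $\hat\Phi(c_t)(y)\propto q_t(y)e^{F(c_t,y)}$.

**Lemma A.1.** If $q_t\ge q_*$ on its support, then for every $K\ge1$,
$$\tfrac12q_*^2\,\mathbb E\|\Phi(s_t,b_t)-\hat\Phi(c_t)\|_1^2\le\Delta_t\le\mathbb E\,\mathrm{KL}\big(\Phi(s_t,b_t)\,\|\,\hat\Phi(c_t)\big).$$

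*Proof.* Fix $h_t$, and write $P,\hat P,q$ for the forecast, its estimate and the negative law. We may assume $P\ll\hat P$, since otherwise the loss and the divergence are infinite.

Put the positive at a uniform position $I$ in the list $X$. Let $Q$ and $\hat Q$ be the laws of $(I,X)$ when the positive is drawn from $P$ and $\hat P$. The critic's softmax is $\hat Q(I\mid X)$. By the chain rule, the excess loss is
$$D_K=\mathrm{KL}(P\|\hat P)-\mathrm{KL}(Q_X\|\hat Q_X).$$
This gives the upper bound. Inserting a fresh negative at a uniform position cannot increase the last divergence, so $D_K\ge D_1$.

Put $\varrho=P/q$ and $u_{xy}=\varrho_x/(\varrho_x+\varrho_y)$, and define $\hat\varrho,\hat u$ likewise. Pairs with $\varrho_x+\varrho_y=0$ are omitted. Pinsker's inequality gives $D_1\ge\sum_{x,y}q_xq_y(\varrho_x+\varrho_y)(u_{xy}-\hat u_{xy})^2$. For $x\ne y$ we have $\hat\varrho_x+\hat\varrho_y\le1/q_*$, so Cauchy–Schwarz gives
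$$\|P-\hat P\|_1\le\sum_{x\ne y}|P_x\hat P_y-P_y\hat P_x|=\sum_{x\ne y}q_xq_y(\varrho_x+\varrho_y)(\hat\varrho_x+\hat\varrho_y)|u_{xy}-\hat u_{xy}|\le\frac{\sqrt{2D_1}}{q_*}.\qquad\square$$

Let $\mathcal V\subset\mathbb R^E$ be the space of *circulations*, the vectors whose inflow equals their outflow at every state. It is a rational subspace. By strong connectivity it contains an integer vector with all entries positive, so it has a basis of such vectors. By Euler's theorem, every such vector counts the transitions of a loop (a closed path) at any chosen state.

Write $\ell_\theta(e)=\log\theta(e)$. For compact $B\subset\Theta$ and $v\in\mathcal V$, let $\sigma_B(v)=\max_{\theta\in B}\langle v,\ell_\theta\rangle$.

**Lemma A.2.**

1. Every $\theta\in\Theta$ is the unique maximizer in $\sigma_\Theta(v_\theta)$ for some positive $v_\theta\in\mathcal V$.
2. For almost every $v\in\mathcal V$, the maximizer $\theta_B(v)$ is unique, and $\nabla\sigma_B(v)$ is the projection of $\ell_{\theta_B(v)}$ onto $\mathcal V$.

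*Proof.* Let $d>0$ be the stationary law of task $\theta$ under the uniform policy, and set $v_\theta(e)=d(s)\theta(e)/|\mathcal A|$. For $\theta'\ne\theta$,
$$\langle v_\theta,\ell_\theta-\ell_{\theta'}\rangle=\sum_{s,a}\frac{d(s)}{|\mathcal A|}\mathrm{KL}\big(\theta(\cdot\mid s,a)\,\|\,\theta'(\cdot\mid s,a)\big)>0.$$
This proves the first claim and shows that distinct tasks have distinct projections. The function $\sigma_B$ is convex and Lipschitz, hence differentiable almost everywhere. The projection of every maximizer is a subgradient, which proves the second claim. $\square$

Fix a state $s$. Write $\nu\equiv_s\nu'$ if $\Phi(s_w,\nu^w)=\Phi(s_w,\nu'^w)$ for all paths $w$ from $s$. Choose a path $w_{s'}$ from $s$ to each state $s'$. For $x\in\mathcal V$, define
$$\nu_x(d\theta)\propto e^{\langle x,\ell_\theta\rangle}\nu(d\theta),\qquad \Psi_\nu(x)=\big(\Phi(s',(\nu_x)^{w_{s'}})\big)_{s'\in\mathcal S}.$$

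**Lemma A.3.**

1. If $\nu\equiv_s\nu'$, then $\Psi_\nu=\Psi_{\nu'}$ on positive integer circulations. If $\mu$ is Markov, equality holds on all of $\mathcal V$.
2. If $\nu$ has support $B$ and $\theta_B(v)$ is unique, then $\Psi_\nu(\lambda v+O(1))\to f_{\theta_B(v)}$ as $\lambda\to\infty$.

*Proof.* For a positive integer circulation $x$, follow a loop with counts $x$ and then $w=w_{s'}$. This gives the first assertion.

For Markov $\mu$, equality of the $s'$ components at $x$ means that
$$\iint e^{\langle x,\ell_\theta+\ell_{\theta'}\rangle}\theta(w)\theta'(w)\big(f_\theta(s')-f_{\theta'}(s')\big)\,\nu(d\theta)\,\nu'(d\theta')=0.$$
Take a basis $x_1,\dots,x_d$ of positive integer circulations, and put $\xi_i=e^{\langle x_i,\ell_\theta+\ell_{\theta'}\rangle}$. For $x=\sum_i m_ix_i$, the exponential is $\prod_i\xi_i^{m_i}$. The integral vanishes when the $m_i$ are nonnegative integers. Since $\xi$ ranges over a compact subset of $(0,\infty)^d$, the Weierstrass theorem extends this to all real $m_i$.

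For the second claim, fix an open neighborhood of $\theta_B(v)$ in $B$. Outside it, $\langle v,\ell_\theta\rangle\le\sigma_B(v)-2\eta$ for some $\eta>0$. On a smaller neighborhood, which has positive mass, $\langle v,\ell_\theta\rangle\ge\sigma_B(v)-\eta$. So the tilted measures converge weakly to $\delta_{\theta_B(v)}$, and $\Phi$ is continuous. $\square$

### A.2 Exact minimizers

**Proof of Theorem 4.2.** Let $h,h'$ have the same representation, and hence the same last state $s$. By recurrence, so do $hw$ and $h'w$ for every path $w$ from $s$. All histories have positive probability, so Lemma A.1 gives $b_h\equiv_sb_{h'}$.

Let $u$ be the transition counts of $h'$ minus those of $h$. This is an integer circulation, and $b_{h'}=(b_h)_u$. It suffices to show that $U(\theta)=\langle u,\ell_\theta\rangle$ is constant on $\Theta$. Write $\Psi=\Psi_{b_h}$, $\sigma=\sigma_\Theta$ and $\theta(v)=\theta_\Theta(v)$. By Lemma A.3,
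$$\Psi(x+u)=\Psi(x)\tag{1}$$
for positive integer circulations $x$, and in case (a) for all $x\in\mathcal V$.

*(a)* Let $\theta_0$ have a unique signature, put $v_0=v_{\theta_0}$, and fix $\tau\in\mathbb Z$. For almost every $v$, both $v$ and $v+\tau u$ have unique maximizers. By (1), $\Psi(\lambda v)=\Psi(\lambda(v+\tau u))$ for all integers $\lambda$. Letting $\lambda\to\infty$ gives
$$f_{\theta(v)}=f_{\theta(v+\tau u)}.$$
Now let $v\to v_0$ through such points. By compactness and Lemma A.2, $\theta(v)\to\theta_0$. Any limit point of $\theta(v+\tau u)$ is a maximizer for $v_0+\tau u$. It also has signature $f_{\theta_0}$, so it equals $\theta_0$. Therefore
$$\langle v_0,\ell_{\theta_0}-\ell_\theta\rangle+\tau\big(U(\theta_0)-U(\theta)\big)\ge0\qquad\text{for all }\theta\in\Theta,\ \tau\in\mathbb Z.$$
This forces $U(\theta)=U(\theta_0)$.

*(b)* Let $\mathcal C=\{v\in\mathcal V:v>0,\ v+u>0\}$, an open convex set. For $v\in\mathcal C$ and integers $\lambda$, choose integer circulations $x_\lambda=\lambda v+O(1)$. For large $\lambda$, the vectors $x_\lambda+ju$ with $0\le j\le\lambda$ are all positive. So (1) gives $\Psi(x_\lambda)=\Psi(x_\lambda+\lambda u)$.

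Since signatures are distinct, Lemma A.3 yields $\theta(v)=\theta(v+u)$ for almost every $v\in\mathcal C$. The Lipschitz function $\sigma(v+u)-\sigma(v)$ thus has zero gradient almost everywhere on $\mathcal C$, and equals a constant $m$ there.

Fix $\theta$. For large $\lambda$ we have $\lambda v_\theta\in\mathcal C$. If $\theta_\lambda$ is a maximizer for $\lambda v_\theta+u$, then
$$U(\theta)\le\sigma(\lambda v_\theta+u)-\sigma(\lambda v_\theta)\le U(\theta_\lambda).$$
Since $\theta_\lambda\to\theta$, we get $U(\theta)=m$. $\square$

**Proof of Corollary 4.3.** Here $f_\theta(s)=\sum_a\mu(a\mid s)\theta(\cdot\mid s,a)$. As in Lemma A.2, almost every linear functional has a unique maximizer on each $\Theta_{s,a}$. Fix one, and let $\theta_0$ consist of these maximizers. Since $\mu>0$, no other task gives this functional the same value on $f_\theta(s)$ for every $s$. Apply Theorem 4.2(a). $\square$

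### A.3 Finite task families

From now on $\mu$ is Markov and $p=\min_{\theta,e\in E}\mu(a\mid s)\theta(e)>0$.

Let $\Theta=\{\theta_1,\dots,\theta_n\}$ with $n\ge2$, and write $f_i=f_{\theta_i}$. For beliefs $b,b'$, put
$$\omega_{ij}=b_ib'_j-b_jb'_i,\qquad\omega^w_{ij}=\omega_{ij}\theta_i(w)\theta_j(w).$$
Then
$$\Phi(s_w,b^w)-\Phi(s_w,b'^w)=\frac{\sum_{i<j}\omega^w_{ij}\big(f_i(s_w)-f_j(s_w)\big)}{\big(\sum_ib_i\theta_i(w)\big)\big(\sum_ib'_i\theta_i(w)\big)}.\tag{2}$$

This formula gives the finite window stated after Theorem 4.2. Place $\omega^w$ in block $s_w$ of a space of dimension $|\mathcal S|\binom n2$. Appending a transition acts linearly on this space, and the numerator of (2) is linear on it. The span of the vectors reached within $j$ steps stops growing as soon as it fails to grow once. So paths shorter than the dimension decide whether $b\equiv_sb'$.

Suppose now that signatures are distinct. Let $D=|\mathcal S|-1$ and $\gamma=\min_{i\ne j}\max_s\|f_i(s)-f_j(s)\|_1$. At each state, choose loops whose counts span $\mathcal V$, with total length at most $\Lambda$. By Lemma A.2, there is $\eta>0$ such that, at each state, any two tasks have log-likelihoods at least $\eta$ apart on one of these loops. Set
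$$Q=\frac{12n}{\gamma p^{2D}},\qquad M=\Big\lceil n^3\Big(1+\frac{2\log Q}\eta\Big)\Big\rceil,\qquad L=M\Lambda+D,\qquad\kappa=\frac{\gamma p^{2L}}{2n^2}.$$

**Lemma A.4.** For all $s,b,b'$, some path $w$ from $s$ of length at most $L$ satisfies
$$\|\Phi(s_w,b^w)-\Phi(s_w,b'^w)\|_1\ge\kappa\|b-b'\|_1.$$

*Proof.* Assume $b\ne b'$. Since $\sum_j\omega_{ij}=b_i-b'_i$, we have $\max|\omega_{ij}|\ge\|b-b'\|_1/n^2$.

Form a loop $w$ by repeating each chosen loop an independent, uniform number of times in $\{0,\dots,M-1\}$. Take distinct $i,j,l$ with $\omega_{ij}\omega_{il}\ne0$. Then $\log|\omega^w_{ij}/\omega^w_{il}|$ is affine in the repetition numbers, and one of its slopes has magnitude at least $\eta$. So it lies in $(-\log Q,\log Q)$ with probability at most $n^{-3}$. There are fewer than $n^3$ triples, so we can fix a $w$ for which this never happens.

Relabel so that $\Omega=|\omega^w_{12}|$ is the largest coefficient. Then $|\omega^w_{1l}|,|\omega^w_{2l}|\le\Omega/Q$ for $l\ge3$. The Plücker identity
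$$\omega^w_{12}\,\omega^w_{ij}=\omega^w_{1i}\,\omega^w_{2j}-\omega^w_{1j}\,\omega^w_{2i}$$
gives $|\omega^w_{ij}|\le2\Omega/Q^2$ for $i,j\ge3$. As $Q\ge n$, the pairs other than $\{1,2\}$ have total weight at most $3n\Omega/Q$.

Extend $w$ by at most $D$ steps to a state where $f_1$ and $f_2$ differ by at least $\gamma$. This multiplies each coefficient by a number in $[p^{2D},1]$. The numerator of (2) then has norm at least
$$\Omega\big(\gamma p^{2D}-6n/Q\big)=\Omega\gamma p^{2D}/2.$$
The denominator is at most 1, and $\Omega\ge p^{2M\Lambda}\max|\omega_{ij}|$. $\square$

### A.4 Regular task families

**Lemma A.5.** If $\Theta$ is regular and $\nu\equiv_s\nu'$, then $\nu=\nu'$.

*Proof.* Below, $C$ denotes positive constants independent of $j$, and $|\cdot|$ is the Euclidean norm.

*Step 1: equivalent measures have the same support.* Let $B,B'$ be the supports. Signatures are distinct, so Lemma A.3 gives $\theta_B(v)=\theta_{B'}(v)$ for almost every $v$. By continuity, $\sigma_B=\sigma_{B'}$ everywhere. By Lemma A.2, $\theta\in B$ exactly when $\sigma_B(v_\theta)=\langle v_\theta,\ell_\theta\rangle$. Hence $B=B'$.

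*Step 2: a martingale.* Put $\bar\nu=(\nu+\nu')/2$ and $\varphi=d\nu/d(\nu+\nu')\in[0,1]$. Suppose that $\nu\ne\nu'$, so that $\varphi$ is not almost surely constant. The measure $\bar\nu^w$ is a mixture of $\nu^w$ and $\nu'^w$. It therefore has the same forecast as $\nu^w\propto\varphi\bar\nu^w$, which means that
$$\operatorname{Cov}_{\bar\nu^w}\big(f_\theta(s_w),\varphi(\theta)\big)=0\qquad\text{for all paths }w\text{ from }s.\tag{3}$$

Draw a task from $\bar\nu$ and run $\mu$ from $s$. Let $\bar\nu_j$ be the posterior after $j$ steps, and set
$$m_j=\int\varphi\,d\bar\nu_j,\qquad Z_j=\mathbb E\operatorname{Var}_{\bar\nu_j}(\varphi)\in(0,1/4].$$

The empirical kernel $\hat\theta_j$ satisfies, uniformly over tasks,
$$P_\theta\big(j|\hat\theta_j-\theta|^2>\lambda\big)\le Ce^{-\lambda/C}.\tag{4}$$
To see this, note that each state–action pair is tried in any block of $|\mathcal S|$ steps with conditional probability at least $p^{|\mathcal S|}$. So it is tried at least $j/C$ times, except with probability $Ce^{-j/C}$. Now apply Azuma's inequality to the martingales $N_j(e)-\theta(e)N_j(s,a)$, where $N_j$ counts occurrences. Only $\lambda\le|E|j$ matters, so (4) follows.

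By (4), the infinite trajectory determines the task, so $Z_j\downarrow0$ by martingale convergence. A transition $e$ has conditional probability $\mu(a\mid s)\mathbb E_{\bar\nu_j}\theta(e)$, and it changes $m_j$ by $\operatorname{Cov}_{\bar\nu_j}(\theta(e),\varphi)/\mathbb E_{\bar\nu_j}\theta(e)$. Therefore
$$Z_j-Z_{j+1}=\mathbb E(m_{j+1}-m_j)^2\le p^{-1}\,\mathbb E\big|\operatorname{Cov}_{\bar\nu_j}(\theta,\varphi)\big|^2.\tag{5}$$

*Step 3: this covariance is of second order.* Given the first $j$ steps, draw $\theta,\theta',\theta''$ independently from $\bar\nu_j$. Let $R$ be their diameter, and put $Y=\varphi(\theta)-\varphi(\theta')$. For each $s'$, take a path $w_{s'}$ of length less than $|\mathcal S|$ from the current state to $s'$. Signatures and path probabilities are Lipschitz in the task. Taylor expansion of $\psi$ at $f_{\theta''}$ thus gives
$$\theta-\theta'=\sum_{s'}\frac{\theta(w_{s'})\theta'(w_{s'})}{\theta''(w_{s'})^2}\,\partial_{s'}\psi(f_{\theta''})\big(f_\theta(s')-f_{\theta'}(s')\big)+O(R^2).$$
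Here $\partial_{s'}\psi$ is the derivative in block $s'$, and each inserted ratio is $1+O(R)$.

Multiply by $Y$ and average over $\theta,\theta'$. Each term of the sum vanishes by (3), applied to the trajectory followed by $w_{s'}$. Hence
$$|\operatorname{Cov}_{\bar\nu_j}(\theta,\varphi)|\le C\,\mathbb E\big[R^2|Y|\ \big|\ \text{first }j\text{ steps}\big].$$

Each of the three draws has the same joint law with the trajectory as the true task. So (4) gives $P(jR^2>\lambda)\le Ce^{-\lambda/C}$. We also have $|Y|\le1$ and $\mathbb EY^2=2Z_j$. Using (5) and splitting at $jR^2=\lambda$,
$$Z_j-Z_{j+1}\le C\,\mathbb E[R^4Y^2]\le Cj^{-2}\big(\lambda^2Z_j+e^{-\lambda/C}\big).$$
Put $\xi_j=\log(1/Z_j)\ge1$, and take $\lambda$ to be a large constant multiple of $\xi_j$. Then
$$Z_{j+1}\ge Z_j\big(1-C\xi_j^2/j^2\big).\tag{6}$$

*Step 4: exponential decay.* Suppose that $\xi_j/j\to0$. For large $j$, (6) gives $\xi_{j+1}-\xi_j\le2C\xi_j^2/j^2$, and so $1/\xi_j-1/\xi_{j+1}\le2C/j^2$. Since $\xi_j\uparrow\infty$, summing gives $1/\xi_j\le2C/(j-1)$, a contradiction. So there is $\alpha>0$ with $Z_j\le e^{-\alpha j}$ for infinitely many $j$.

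*Step 5: local constancy.* Let $P_\theta$ be the law of the first $j$ steps in task $\theta$, and $P$ its $\bar\nu$-mixture. We have $P_{\theta'}(w)\ge e^{-Cj|\theta-\theta'|}P_\theta(w)$ and $\sum_wP_\theta(w)^2/P(w)\ge1$. Hence
$$2Z_j=\iint Y^2\sum_w\frac{P_\theta(w)P_{\theta'}(w)}{P(w)}\,d\bar\nu\,d\bar\nu\ \ge\ \iint Y^2e^{-Cj|\theta-\theta'|}\,d\bar\nu\,d\bar\nu.$$
By Step 4, $\varphi(\theta)=\varphi(\theta')$ for almost every pair with $|\theta-\theta'|<\alpha/(2C)$. So $\varphi$ has a locally constant version on the compact support of $\bar\nu$, and this version takes finitely many values.

Normalize the nonzero measure $(\varphi-\min\varphi)\bar\nu$. By (3), the result is equivalent to $\bar\nu$ at $s$. Its support omits the nonempty, relatively open set where $\varphi$ is minimal. This contradicts Step 1. $\square$

### A.5 Approximate minimizers

**Proof of Theorem 4.5.** Let $\epsilon=\max_{0\le j\le L}\Delta_{t+j}$. For a history $h$ of length $t$, define
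$$G(h)=\max_{|w|\le L}\|\Phi(s_w,b_{hw})-\hat\Phi(c(hw))\|_1.$$
Each such continuation $w$ has conditional probability at least $p^L$. By Lemma A.1,
$$\mathbb E\,G(h_t)^2\le2(L+1)p^{-L}q_*^{-2}\epsilon.\tag{7}$$

Let $h,h'$ be copies of $h_t$ that are conditionally independent given $c_t$. By recurrence, they receive the same estimated forecast after every continuation. So for $|w|\le L$,
$$\|\Phi(s_w,b_h^w)-\Phi(s_w,b_{h'}^w)\|_1\le G(h)+G(h').\tag{8}$$

*(a)* Convexity, Lemma A.4, (8) and (7) give
$$\mathbb E\|b_t-\hat b_t\|_1^2\le\mathbb E\|b_h-b_{h'}\|_1^2\le\frac{4\,\mathbb EG^2}{\kappa^2}\le\frac{32n^4(L+1)}{\gamma^2p^{5L}q_*^2}\,\epsilon.$$
In a bandit, take single transitions as the loops, so that $D=0$ and $\Lambda=|E|$. For the standard target we may take $\eta=\gamma$, because $|x-y|\le\frac12(x+y)|\log(x/y)|$. This gives the stated constants.

*(b)* The triples $(s,\nu,\nu')$ with $W(\nu,\nu')^2\ge\delta$ form a compact set. By Lemma A.5, each triple has a path on which the two forecasts differ. By continuity, the same path works on a neighborhood of the triple. A finite subcover gives $L$ and $\kappa>0$ such that every triple has a forecast gap of at least $\kappa$ within $L$ steps. By (8) and $W\le2$,
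$$W(b_h,b_{h'})^2\le\delta+4\big(G(h)+G(h')\big)^2/\kappa^2.$$
Conclude by the convexity of $W$ and (7).

*(c)* Put the uniform prior on two tasks $\theta\ne\theta'$ with the same signature, and use $\mu$ throughout. The encoder $c_t=(t,s_t)$ attains zero excess loss.

Suppose that $b_t=\hat b_t$ for all $t$. Then loops at $s_0$ of equal length have equal likelihood ratios. Comparing powers of loops shows that $\langle x,\ell_\theta-\ell_{\theta'}\rangle$ is a constant multiple of $\sum_ex(e)$ on $\mathcal V$. This is impossible, since it has opposite signs at the positive vectors $v_\theta$ and $v_{\theta'}$. So the belief error is positive at some time. $\square$

**Proof of Corollary 4.6.** Let $\hat Q_t,\hat V_t$ be the values of the constrained dynamic program, with $\hat V_T=0$. For $\pi\in\Pi_\beta$,
$$J(\pi)-\hat V_0(c_0)=\sum_{t<T}\mathbb E^\pi\big[\hat Q_t(c_t,a_t)-\hat V_t(c_t)\big]+\sum_{t<T}\mathbb E^\pi\big[r_t+\hat V_{t+1}(c_{t+1})-\hat Q_t(c_t,a_t)\big].$$
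The first sum is nonpositive, and it is zero for $\hat\pi$.

Since $\pi_{\rm old}$ depends only on $c_t$, the model draws the next transition from the $\hat b_t$-mixture of tasks. The true law is the $b_t$-mixture. So term $t$ of the second sum has magnitude at most $(T-t)R_{\max}\mathbb E^\pi W(b_t,\hat b_t)$. Histories under $\pi$ have density at most $\beta^t$ relative to $\pi_{\rm old}$, so $\mathbb E^\pi W\le\beta^{t/2}\sqrt\zeta$. Sum over $t$, and subtract the identities for $\pi$ and $\hat\pi$. $\square$

### A.6 The lower bound

**Proof of Theorem 5.1.** For a polynomial $P$ of degree less than $N$, the finite difference $\sum_i(-1)^i\binom NiP(\alpha_i)$ is zero. So $z$ is uniform, and
$$\mathbb E[P(\alpha_i)\mid z=0]=\mathbb E[P(\alpha_i)\mid z=1].\tag{9}$$

*Loss.* Choose the critic whose estimated forecast is the law of $y_t$ given $c_t$. By Lemma A.1, $\Delta_t\le I(y_t;h_t\mid c_t)$.

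The likelihood of $h_t$ is a function of $z$ times a polynomial $P(\alpha_i)$ of degree at most $t$, and $P$ depends only on the data from arm 2. For $t\le N-2$, (9) gives $\mathbb E[\alpha_i\mid h_t]=\mathbb E[\alpha_iP]/\mathbb E[P]$. This is a function of $c_t$, so $\Delta_t=0$.

For $t\ge N-1$, the encoder has kept $m=t-T\ge(n-3)/2$ complete steps. The erased rewards are independent of $y_t$ given $(z,c_t)$, so $\Delta_t\le H(z\mid c_t)$. From each complete step, retain the action, and retain the reward if the arm was 0 or 1. These data are i.i.d. given $z$. Their two laws have Bhattacharyya coefficient $(1+\sqrt3)/3<0.92$ per step. The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$, so $H(z\mid c_t)\le0.92^m$.

*Belief error.* With probability $2/3$, the first arm is 0 or 1. Then $b_1(z=0)\in\{1/4,3/4\}$, while $\hat b_1(z=0)=1/2$. Hence $\mathbb E\|b_1-\hat b_1\|_1^2\ge1/6$.

*Return.* Take any policy based on $c_t$, and let $t<T$. The probability of each value of $(c_t,a_t)$ in task $i$ is a polynomial in $\alpha_i$ of degree at most $t$. By (9), $a_t$ is independent of $z$. As $\alpha_i\le1/2$, the expected return is at most $T/2$.

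A policy with the full history can treat each pull of arm 0 or 1 as a vote on $z$ that is correct with probability $3/4$, and play the majority arm. With ties broken at random, its error probability at step $t$ is at most $\frac12(\sqrt3/2)^t$. Its expected return is therefore at least
$$\frac{3T}4-\frac14\sum_{t\ge0}\Big(\frac{\sqrt3}2\Big)^t>\frac{3T}4-2.\qquad\square$$
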